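# A BREGMAN HYBRID METHOD FOR NONCONVEX EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of finitely many equilibrium problems and fixed point problems of Bregman relatively nonexpansive mappings in a reflexive Banach space. The bifunctions need not be convex, or even quasiconvex, in the second variable, and no Lipschitz-type condition is imposed. We assume that a common solution exists, that the bifunctions are pseudomonotone at their solutions and satisfy a semicontinuity condition, and that each nonsolution is a support point of its own zero sublevel set. A hybrid method with convex subproblems, which uses only normals to these sublevel sets, is shown to converge strongly to the Bregman projection of the starting point onto the solution set. For Lipschitz bifunctions on a bounded set and a Bregman distance dominating a multiple of $\|x-y\|^q$, it finds an $\varepsilon$-solution with $O(\varepsilon^{-2q})$ normals per bifunction. In $\ell^q$, $q\ge2$, this order is optimal for our class of problems among deterministic methods that use only normals.

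**Keywords.** Bregman distance; Hybrid method; Nonconvex equilibrium problem; Oracle complexity; Quasiconvexity.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$. The equilibrium problem for a real bifunction $G$ is to
$$\text{find } x^*\in C \text{ with } G(x^*,y)\ge0 \text{ for every } y\in C, \tag{1.1}$$
and $EP(G)$ stands for its solution set. As Blum and Oettli [3] emphasized, this format includes minimization problems, variational inequalities and Nash equilibria. We consider several such problems together with fixed point constraints, writing $F(T)$ for the fixed point set of $T:C\to C$.

In 2018, Eskandani et al. [8] introduced a Bregman extragradient method for pseudomonotone bifunctions satisfying
$$G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y), \tag{1.2}$$
where $D_f$ is a Bregman distance. In 2022, Jantakarn and Kaewcharoen [11] combined the steps
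$$\begin{cases} y_n^i=\arg\min\{\lambda_nG_i(x_n,y)+D_f(y,x_n):y\in C\},\\ z_n^i=\arg\min\{\lambda_nG_i(y_n^i,y)+D_f(y,x_n):y\in C\}\end{cases} \tag{1.3}$$
with an adaptive step size and a hybrid projection. Their Theorem 3.6 states strong convergence to the Bregman projection of $x_0$ onto
$$\Omega=\bigcap_{i=1}^NEP(G_i)\cap\bigcap_{j=1}^MF(T_j),$$
where the $T_j$ are Bregman relatively nonexpansive. Among related results, Deng et al. [7] dispense with monotonicity and Lipschitz conditions in Hilbert spaces when the Minty problem is solvable, and Uba [17] treats countable monotone systems in Bregman geometry. All these works require $G(x,\cdot)$ to be convex.

Existence theory has long covered quasiconvex bifunctions [2], but the algorithmic results are more limited. In 2020, Yen and Muu [19] analyzed a normal-subgradient method under an additional paramonotonicity condition. In 2022, Iusem and Lara [10] studied proximal methods for strongly quasiconvex bifunctions. The closest result to ours is the linesearch method of Yen and Muu [20] for semistrictly quasiconvex bifunctions. Its limit is a proximal quasi-solution, which is shown to solve (1.1) under strong quasiconvexity. These three results are finite dimensional. The difficulty lies in the proximal step: without convexity, (1.3) can be stationary at every point of $C$ (Example 5.1).

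We therefore replace (1.3) by a different way of producing cuts, and obtain the following results.

1. Theorem 3.5 gives the conclusion of [11, Theorem 3.6] without convexity and without (1.2). It requires $\Omega\neq\emptyset$ and Assumption 2.5, which concerns only the sign of each bifunction on $C\times E$. This assumption covers pseudomonotone, semistrictly quasiconvex bifunctions under mild continuity conditions, as well as some bifunctions with disconnected sublevel sets. The setting of [11] is recovered in Corollary 3.7.
2. Theorem 3.8 bounds the work by $O(\varepsilon^{-2q})$ normals per bifunction when $C$ is bounded, the bifunctions are Lipschitz and $D_f(y,x)\ge\tau\|y-x\|^q$.
3. Theorem 3.9 gives a matching lower bound in $\ell^q$ for deterministic methods using only normals. It already holds for the convex members of our class.

Several ingredients are known. The hybrid projection is due to Haugazeau [9]; see [1] for its Bregman form. Normals to sublevel sets are standard in quasiconvex minimization [12], and our support condition is related to the diagonal convexity conditions of Zhou and Chen [21]. Building a cut from operator values near the current point is an idea of Konnov's combined relaxation methods [13]. Our inner loop is mirror descent [14] in a small ball, and online learning in a small ball was used for nonconvex minimization in [6]. The lower bound uses a resisting oracle in the sense of [14].

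## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $f:E\to\mathbb R$ be convex and Gâteaux differentiable. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
and it satisfies the three point identity
$$D_f(v,x)=D_f(v,z)+D_f(z,x)+\langle\nabla f(z)-\nabla f(x),v-z\rangle. \tag{2.1}$$

We always assume that $f$ is bounded on bounded sets, strongly coercive ($f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and totally convex on bounded sets [4]. The last condition means that
$$\nu(B,t):=\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0$$
for all nonempty bounded $B$ and all $t>0$. Then $f$ is continuous and strictly convex, and $\nabla f$ is bounded on bounded sets. Convexity of $D_f(\cdot,x)$ gives
$$x\in B,\quad\|y-x\|\ge t\quad\Longrightarrow\quad D_f(y,x)\ge\nu(B,t). \tag{2.2}$$

**Lemma 2.1** (cf. [5]). *Let $U\subset E$ be nonempty, closed and convex, let $h:U\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Then $h+D_f(\cdot,x)$ has a unique minimizer $z$ on $U$, and*
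$$h(z)+D_f(z,x)+D_f(v,z)\le h(v)+D_f(v,x),\qquad v\in U.$$

*Proof.* Since $h$ has a continuous affine minorant, the objective is coercive. It is also strictly convex and weakly lower semicontinuous, so $z$ exists and is unique. Comparing $z$ with $z+t(v-z)$ and letting $t\downarrow0$ gives $h(v)-h(z)+\langle\nabla f(z)-\nabla f(x),v-z\rangle\ge0$. Now apply (2.1). □

For $h=0$, the minimizer is the Bregman projection $proj^f_Ux$.

**Lemma 2.2.** *For $p\in E$ and $c\ge0$, the sets $\{x:D_f(x,p)\le c\}$ and $\{x:D_f(p,x)\le c\}$ are bounded.*

*Proof.* The first set is bounded by strong coercivity. If $D_f(p,x)\le c$ and $\|h\|=1$, the gradient inequality gives $f(p+h)\ge f(p)-c+\langle\nabla f(x),h\rangle$. Hence $\nabla f$ is bounded on the second set. Since $f(x)\le f(0)+\|\nabla f(x)\|\|x\|$, strong coercivity completes the proof. □

**Definition 2.3.** A mapping $T:C\to C$ is *Bregman relatively nonexpansive* if $F(T)\ne\emptyset$ and

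(i) $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$;

(ii) $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

For such a mapping, $F(T)=\bigcap_{x\in C}\{v\in C:D_f(v,Tx)\le D_f(v,x)\}$; for the inclusion "$\supset$", take $x=v$. Each of these inequalities is affine in $v$, so $F(T)$ is closed and convex.

**Definition 2.4.** A bifunction $G$ is *pseudomonotone* if $G(x,y)\ge0$ implies $G(y,x)\le0$ for $x,y\in C$. A function $h$ is *semistrictly quasiconvex* if $h(tu+(1-t)v)\le\max\{h(u),h(v)\}$ for $0<t<1$, with strict inequality whenever $h(u)\ne h(v)$.

**Assumption 2.5.** The bifunction $G:C\times E\to\mathbb R$ has the following properties.

(B1) $G(y,p)\le0$ for all $p\in EP(G)$ and $y\in C$.

(B2) There is a mapping $g:C\to E^*$ such that, for every $x\in C$,
$$y\in E,\quad G(x,y)\le0\quad\Longrightarrow\quad\langle g(x),y-x\rangle\le0,$$
and either $\|g(x)\|=1$, or $g(x)=0$ and $x\in EP(G)$.

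(B3) For every $x\in C\setminus EP(G)$ there is $y\in C$ such that, whenever $w_n\rightharpoonup x$ in $C$ and $y_n\to y$ in $E$, one has $G(w_n,y_n)<0$ for all large $n$.

We call $g$ a *normal map* of $G$. It need not be continuous. Condition (B2) says that each nonsolution $x$ lies on a closed hyperplane having $\{y:G(x,y)\le0\}$ on one side.

Pseudomonotonicity implies (B1). Condition (B3) holds if $G$ is sequentially upper semicontinuous for the weak topology in the first variable and the norm topology in the second: take any $y\in C$ with $G(x,y)<0$.

**Lemma 2.6.** *Let $G:C\times E\to\mathbb R$ be pseudomonotone, with $G(x,x)=0$ and with $G(x,\cdot)$ continuous and semistrictly quasiconvex for each $x\in C$. Then* (B1) *and* (B2) *hold. If also $\operatorname{int}C\ne\emptyset$ and $G$ is uniformly norm continuous on bounded sets, then* (B3) *holds.*

*Proof.* Semistrict quasiconvexity and $G(u,u)=0$ give the following implication, where $(v,z)$ is the open segment:
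$$u\in C\cap(v,z),\quad G(u,v)<0\quad\Longrightarrow\quad G(u,z)>0. \tag{2.3}$$
Let $x\in C\setminus EP(G)$ and choose $v\in C$ with $G(x,v)<0$. The convex set $\{y:G(x,y)\le0\}$ has $v$ as an interior point. By (2.3), $x$ is not an interior point. The separation theorem therefore supplies a unit normal $g(x)$. Setting $g=0$ on $EP(G)$ gives (B2).

Under the additional hypotheses, we may take $v\in\operatorname{int}C$. Choose $y\in(x,v)$ so close to $x$ that $G(y,v)<0$. Then $y\in\operatorname{int}C$, and $G(y,x)>0$ by (2.3). Let $w_n\rightharpoonup x$ in $C$ and $y_n\to y$. A continuous quasiconvex function is weakly lower semicontinuous, so $\liminf G(y,w_n)>0$. For large $n$, we have $y_n\in C$ and, by uniform continuity, $G(y_n,w_n)>0$. Pseudomonotonicity then forces $G(w_n,y_n)<0$. □

In this situation, $g(x)$ may be taken to be the normalized gradient of $G(x,\cdot)$ at $x$ whenever that gradient exists and is nonzero.

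**Lemma 2.7.** *Let $G$ satisfy Assumption 2.5.*

(i) *If $x\in C\setminus EP(G)$, $y$ is as in* (B3), *and $w_n\rightharpoonup x$ in $C$, then*
$$\limsup_{n\to\infty}\langle g(w_n),y-w_n\rangle<0.$$

(ii) *$EP(G)=\{v\in C:\langle g(w),v-w\rangle\le0\text{ for all }w\in C\}$. In particular, $EP(G)$ is closed and convex.*

*Proof.* (i) Suppose not. Along a subsequence, $\langle g(w_n),y-w_n\rangle>-r_n$ for some positive $r_n\to0$. By (B3), $G(w_n,y)<0$ for large $n$, so $\|g(w_n)\|=1$. By reflexivity there are unit vectors $h_n$ with $\langle g(w_n),h_n\rangle=1$. The points $y_n=y+r_nh_n$ converge to $y$ and satisfy $\langle g(w_n),y_n-w_n\rangle>0$. Thus $G(w_n,y_n)>0$ by (B2), contrary to (B3).

(ii) The inclusion "$\subset$" follows from (B1) and (B2). Let $x\in C\setminus EP(G)$, take $y$ from (B3), and put $w_t=x+t(y-x)$. By (i), $\langle g(w_t),y-w_t\rangle<0$ for some $t\in(0,1)$. Hence $\langle g(w_t),x-w_t\rangle>0$. □

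## 3. Main Results

Let $G_1,\dots,G_N$ satisfy Assumption 2.5, with normal maps $g_1,\dots,g_N$, and let $T_1,\dots,T_M:C\to C$ be Bregman relatively nonexpansive. One of the two families may be empty. Assume that $\Omega\ne\emptyset$. By Section 2, $\Omega$ is closed and convex.

**Algorithm 3.1.** Choose $x_0\in C$, numbers $\delta_s\in(0,1]$ and $\lambda_s>0$, and integers $m_s\ge1$, for $s\ge0$, such that
$$\delta_s\to0,\qquad\lambda_s\to0,\qquad\lambda_sm_s\to\infty.$$
Start at level $s_0=0$. Given $x_n$ and $s=s_n$, proceed as follows.

*Step 1.* Let $U_n=\{u\in E:\|u\|\le1,\ x_n+\delta_su\in C\}$. For each $i\le N$, put $u^i_0=0$ and compute, for $k=0,\dots,m_s-1$,
$$\begin{cases}w^i_k=x_n+\delta_su^i_k,\\ u^i_{k+1}=\arg\min\{\lambda_s\langle g_i(w^i_k),u\rangle+D_f(u,u^i_k):u\in U_n\}.\end{cases} \tag{3.1}$$
Form the affine function
$$\ell_n^i(v)=\frac1{m_s}\sum_{k=0}^{m_s-1}\langle g_i(w_k^i),v-w^i_k\rangle.$$

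*Step 2.* Compute
$$\begin{cases}C_n^i=\{v\in C:\ell^i_n(v)\le0\},& i=1,\dots,N,\\ C_n^{N+j}=\{v\in C:D_f(v,T_jx_n)\le D_f(v,x_n)\},& j=1,\dots,M,\\ Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\ z_n^l=proj^f_{C_n^l\cap Q_n}x_0,& l=1,\dots,N+M,\\ l_n\in\arg\max_lD_f(z^l_n,x_n),\qquad x_{n+1}=z_n^{l_n}.\end{cases} \tag{3.2}$$

*Step 3.* Put $s_{n+1}=s+1$ if
$$\|z_n^i-x_n\|\le\delta_s/2\ \text{ for all } i\le N,\qquad\|T_jx_n-x_n\|\le\delta_s\ \text{ for all } j\le M. \tag{3.3}$$
Otherwise put $s_{n+1}=s$.

All subproblems are convex. Each projection in (3.2) involves $C$ and at most two half-spaces. The functions $\ell_n^i$ can be accumulated as running sums, so the number of stored vectors does not grow.

Define
$$\Theta=\sup_{\|u\|\le1}D_f(u,0),\qquad\omega(\lambda)=\sup\{\|u'-u\|:\|u\|,\|u'\|\le1,\ D_f(u',u)\le\lambda\|u'-u\|\},$$
and put $\rho_s=\Theta/(\lambda_sm_s)+\omega(\lambda_s)$. The pairs in the definition of $\omega(\lambda)$ satisfy $D_f(u',u)\le2\lambda$. Thus (2.2) gives $\omega(\lambda)\to0$ as $\lambda\downarrow0$, and so $\rho_s\to0$.

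The first lemma shows that a cut which leaves a feasible point close to $x_n$ is almost nonnegative on bounded parts of $C$. The bound does not deteriorate as $\delta_s\to0$.

**Lemma 3.2.** *Let $s=s_n$ and $i\le N$. If some $z\in C_n^i$ satisfies $\|z-x_n\|\le\delta_s/2$, then for every $y\in C$ there is $w\in C$ such that*
$$\|w-x_n\|\le\delta_s,\qquad\langle g_i(w),y-w\rangle\ge-2\rho_s(1+\|y-x_n\|). \tag{3.4}$$

*Proof.* We omit the indices $i$ and $s$, and write $\xi_k=g(w_k)$. Lemma 2.1 gives, for $u\in U_n$,
$$\lambda\langle\xi_k,u_{k+1}-u\rangle\le D_f(u,u_k)-D_f(u,u_{k+1})-D_f(u_{k+1},u_k). \tag{3.5}$$
Taking $u=u_k$ and using $\|\xi_k\|\le1$, we get $D_f(u_{k+1},u_k)\le\lambda\|u_{k+1}-u_k\|$. Hence $\|u_{k+1}-u_k\|\le\omega(\lambda)$. Summing (3.5) now yields
$$\frac1m\sum_{k=0}^{m-1}\langle\xi_k,u_k-u\rangle\le\frac{\Theta}{\lambda m}+\omega(\lambda)=\rho.$$
With $v=x_n+\delta u$, this reads
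$$\ell_n(v)\ge-\delta\rho\qquad\text{for all }v\in C\text{ with }\|v-x_n\|\le\delta. \tag{3.6}$$

Given $y\in C$, let
$$\theta=\frac{\delta}{2(1+\|y-x_n\|)}\in(0,\tfrac12],\qquad v=(1-\theta)z+\theta y\in C.$$
Since $\|y-z\|\le1+\|y-x_n\|$, we have $\|v-x_n\|\le\delta$. From (3.6) and $\ell_n(z)\le0$ we obtain $-\delta\rho\le\theta\ell_n(y)$, that is,
$$\ell_n(y)\ge-2\rho(1+\|y-x_n\|).$$
At least one term of the average $\ell_n(y)$ satisfies the same bound, and we take the corresponding $w_k$. □

From now on, put $\varphi=D_f(\cdot,x_0)$ and $x^*=proj^f_\Omega x_0$.

**Lemma 3.3.** *Algorithm 3.1 is well defined, and $\Omega\subset C_n^l\cap Q_n$ for all $n$ and $l$. The sequences $\{x_n\}$ and $\{T_jx_n\}$ are bounded, $\{\varphi(x_n)\}$ is nondecreasing, and*
$$D_f(x^*,x_n)\le\varphi(x^*)-\varphi(x_n),\qquad\sum_{n=0}^\infty D_f(x_{n+1},x_n)\le\varphi(x^*). \tag{3.7}$$

*Proof.* Each $C_n^l$ is closed and convex, and contains $\Omega$ by Lemma 2.7(ii) or Definition 2.3. By (2.1),
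$$Q_n=\{v\in C:D_f(v,x_n)\le\varphi(v)-\varphi(x_n)\}.$$
We have $Q_0=C$. If $\Omega\subset Q_n$, all projections in (3.2) exist, and Lemma 2.1 gives $\Omega\subset C_n^{l_n}\cap Q_n\subset Q_{n+1}$. This proves the first assertion by induction.

The inclusion $x^*\in Q_n$ is the first inequality in (3.7). The inclusion $x_{n+1}\in Q_n$ gives $D_f(x_{n+1},x_n)\le\varphi(x_{n+1})-\varphi(x_n)$, which yields monotonicity and the second inequality. Finally, $\varphi(x_n)\le\varphi(x^*)$ and $D_f(x^*,T_jx_n)\le D_f(x^*,x_n)\le\varphi(x^*)$, so Lemma 2.2 gives boundedness. □

**Lemma 3.4.** *Let $B$ be a bounded set containing all $x_n$ and $T_jx_n$. If* (3.3) *fails at iteration $n$, then*
$$D_f(x_{n+1},x_n)\ge\nu(B,\delta_{s_n}/2). \tag{3.8}$$
*Consequently, every level $s$ is reached and has a last iteration $n_s$, at which* (3.3) *holds.*

*Proof.* Write $\delta=\delta_{s_n}$. If $\|z_n^i-x_n\|>\delta/2$, then $D_f(z_n^i,x_n)\ge\nu(B,\delta/2)$ by (2.2). If $\|T_jx_n-x_n\|>\delta$, then $z=z_n^{N+j}$ is at distance greater than $\delta/2$ from $x_n$ or from $T_jx_n$. Since $D_f(z,T_jx_n)\le D_f(z,x_n)$, in both cases $D_f(z,x_n)\ge\nu(B,\delta/2)$. The choice of $l_n$ gives (3.8). By (3.7), the test fails only finitely often at each level. □

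**Theorem 3.5.** *Let $f$ be as in Section 2, let $G_1,\dots,G_N$ satisfy Assumption 2.5, and let $T_1,\dots,T_M$ be Bregman relatively nonexpansive. If $\Omega\ne\emptyset$, then the sequence generated by Algorithm 3.1 converges strongly to $proj^f_\Omega x_0$.*

*Proof.* Choose an infinite set of levels along which $x_{n_s}\rightharpoonup\bar x\in C$. By (3.3), $T_jx_{n_s}-x_{n_s}\to0$, so $\bar x\in F(T_j)$ for all $j$.

Suppose that $\bar x\notin EP(G_i)$, and take $y$ from (B3). By (3.3) and Lemma 3.2, there are points $w_s\in C$ with
$$\|w_s-x_{n_s}\|\le\delta_s,\qquad\langle g_i(w_s),y-w_s\rangle\ge-2\rho_s(1+\|y-x_{n_s}\|).$$
Along the chosen levels, $w_s\rightharpoonup\bar x$ and the last bound tends to zero. This contradicts Lemma 2.7(i). Thus $\bar x\in\Omega$.

Since $\varphi$ is weakly lower semicontinuous,
$$\varphi(x^*)\le\varphi(\bar x)\le\lim_{n\to\infty}\varphi(x_n)\le\varphi(x^*).$$
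By (3.7), $D_f(x^*,x_n)\to0$, and (2.2) gives $x_n\to x^*$. □

**Remark 3.6.** The usual shrinking device removes the weak topology from (B3), at the cost of growing memory. Replace $Q_n$ by $Q_0\cap\dots\cap Q_n$ in the projections (3.2). Lemmas 3.2–3.4 remain valid. In addition, $D_f(x_m,x_n)\le\varphi(x_m)-\varphi(x_n)$ for $m>n$, so $\{x_n\}$ is Cauchy by (2.2). Lemma 2.7(i) is then needed only for strongly convergent sequences. For this variant, Theorem 3.5 therefore holds with (B3) replaced by norm upper semicontinuity of the $G_i$.

We next recover the setting of [11], where bifunctions are defined only on $C\times C$. Say that $G:C\times C\to\mathbb R$ is of *convex type* if it is pseudomonotone, vanishes on the diagonal, satisfies (1.2), is convex and lower semicontinuous in the second variable, and is sequentially weakly upper semicontinuous in the first. This covers [11, Assumption 2.15] as it is used there: its Lipschitz condition is used in the form (1.2), and its continuity condition is applied along weakly convergent sequences.

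For such a $G$, for $x\in C$ and for $\lambda>0$, let
$$y=\arg\min_C\{\lambda G(x,\cdot)+D_f(\cdot,x)\},\qquad z=\arg\min_C\{\lambda G(y,\cdot)+D_f(\cdot,x)\}.$$
Put $T_Gx=z$ for the first $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$\lambda\big(G(x,z)-G(x,y)-G(y,z)\big)\le\tfrac12\big(D_f(y,x)+D_f(z,y)\big). \tag{3.9}$$
By (1.2), the accepted $\lambda$ has a positive lower bound independent of $x$. The constants $c_1,c_2$ need not be known.

**Corollary 3.7.** *Suppose also that $f$ is uniformly Fréchet differentiable on bounded sets. Then Theorem 3.5 remains true when some or all of the $G_i$ are instead of convex type, provided that these enter Algorithm 3.1 through the mappings $T_{G_i}$.*

*Proof.* Let $G$ be of convex type with $EP(G)\ne\emptyset$. It suffices to show that $T_G$ is Bregman relatively nonexpansive with $F(T_G)=EP(G)$. Apply Lemma 2.1 to $y$ with test point $z$, and to $z$ with test point $v\in C$. Adding the results and using (3.9), we get the usual extragradient estimate
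$$\lambda G(y,v)\ge D_f(v,z)-D_f(v,x)+\tfrac12\big(D_f(y,x)+D_f(z,y)\big). \tag{3.10}$$
For $p\in EP(G)$ we have $G(y,p)\le0$, so $D_f(p,T_Gx)\le D_f(p,x)$. Taking $x=p$ gives $EP(G)\subset F(T_G)$.

Now let $a_k\rightharpoonup a$ in $C$ with $a_k-T_Ga_k\to0$, and let $y_k$ be the corresponding intermediate points. Both $f$ and $\nabla f$ are uniformly continuous on bounded sets [15]. Hence $D_f(v,T_Ga_k)-D_f(v,a_k)\to0$ for each $v$. With $v=p$, (3.10) gives $D_f(y_k,a_k)\to0$, so $y_k\rightharpoonup a$. For arbitrary $v\in C$, it gives $\liminf G(y_k,v)\ge0$, and hence $G(a,v)\ge0$. Thus $a\in EP(G)$. Constant sequences give $F(T_G)\subset EP(G)$. □

We turn to complexity. A point $x\in C$ is an *$\varepsilon$-solution* if
$$G_i(x,y)\ge-\varepsilon\ \text{ for all }y\in C,\ i\le N,\qquad\|T_jx-x\|\le\varepsilon\ \text{ for all }j\le M.$$
We shall assume that, for some $q\ge2$ and $\tau>0$,
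$$D_f(y,x)\ge\tau\|y-x\|^q,\qquad x,y\in E. \tag{3.11}$$
This holds for $f=\|\cdot\|^q/q$ in every smooth $q$-uniformly convex space [18], in particular in $\ell^q$ and $L^q$.

**Theorem 3.8.** *In the setting of Theorem 3.5, assume* (3.11) *and $\operatorname{diam}C\le R$. Suppose that*
$$|G_i(x,y)-G_i(x',y')|\le L(\|x-x'\|+\|y-y'\|)$$
*for all $i$, all $x,x'\in C$, and all $y,y'$ within distance $1$ of $C$. Choose*
$$\delta_s=2^{-s},\qquad\lambda_s=\delta_s^{q-1},\qquad m_s=\lceil\delta_s^{-q}\rceil,$$
*and put*
$$\kappa=\Theta+\tau^{-1/(q-1)},\qquad\Gamma=\max\{1,L\}\big(1+2\kappa(1+R)\big),\qquad\Lambda=1+2^q\varphi(x^*)/\tau.$$
*Then, for every $\varepsilon\in(0,1]$, Algorithm 3.1 produces an $\varepsilon$-solution after at most $2\Lambda(2\Gamma/\varepsilon)^{2q}$ evaluations of each $g_i$ and at most $\Lambda(2\Gamma/\varepsilon)^q$ evaluations of each $T_j$.*

*Proof.* By (3.11), $\omega(\lambda)\le(\lambda/\tau)^{1/(q-1)}$. Also $\lambda_sm_s\ge1/\delta_s$, so $\rho_s\le\kappa\delta_s$. Let $s$ be the first level with $\delta_s\le\varepsilon/\Gamma$. Then $\delta_s>\varepsilon/(2\Gamma)$. We claim that $x=x_{n_s}$ is an $\varepsilon$-solution. The bound on the fixed point residuals follows from (3.3).

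Fix $i$ and $y\in C$, and put $r=2\kappa(1+R)\delta_s<1$. Lemma 3.2 gives $w\in C$ with $\|w-x\|\le\delta_s$ and $\langle g_i(w),y-w\rangle\ge-r$. If $g_i(w)=0$, then $G_i(w,y)\ge0$. Otherwise, choose a unit vector $h$ with $\langle g_i(w),h\rangle=1$. For $r<r'\le1$, (B2) gives $G_i(w,y+r'h)>0$. Letting $r'\downarrow r$, we obtain $G_i(w,y)\ge-Lr$. In either case,
$$G_i(x,y)\ge-L(r+\delta_s)\ge-\Gamma\delta_s\ge-\varepsilon,$$
which proves the claim.

Among the iterations $0,\dots,n_s$, exactly $s+1\le\delta_s^{-q}$ satisfy (3.3). By (3.8) and (3.11), each of the others contributes at least $\tau(\delta_s/2)^q$ to the series in (3.7). Hence $n_s+1\le\Lambda\delta_s^{-q}$. Each of these iterations evaluates each $T_j$ once and each $g_i$ at most $m_s\le2\delta_s^{-q}$ times. □

The parameters in Theorem 3.8 depend only on $q$. We now show that the exponent $2q$ cannot be lowered. A *deterministic normal method with $J$ queries* chooses points $w_1,\dots,w_J\in C$ successively, receives $g(w_t)$ after choosing $w_t$, and then outputs a point of $C$. Each choice may depend arbitrarily on the previous answers, but the method has no other access to $G$.

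**Theorem 3.9.** *Let $C$ be the closed unit ball of $\ell^q$, where $2\le q<\infty$. Let $0<\varepsilon\le1/8$ and $J\le\frac12(96\varepsilon^2)^{-q}$. For every deterministic normal method with $J$ queries, there are a bifunction $G$ satisfying Assumption 2.5 and a normal map $g$ such that:*

(i) *$G$ is $2$-Lipschitz in the first variable, is convex and $1$-Lipschitz in the second, and has exactly one equilibrium;*

(ii) *$G(u,u)=0$, and $g(u)$ is a subgradient of $G(u,\cdot)$ at $u$, for every $u\in C$;*

(iii) *the output $x$ satisfies $\inf_{y\in C}G(x,y)\le-\varepsilon$.*

*Proof.* Let $e_j$ and $e_j^*$ be the coordinate vectors and functionals, and let $1/q+1/q'=1$. Put
$$K=\lfloor(8\varepsilon)^{-q}\rfloor\ge\tfrac12(8\varepsilon)^{-q},\qquad\eta=\varepsilon K^{-1/q}\le\varepsilon.$$
Repeated queries give no information, so we may assume that the queries are distinct. We first prescribe the answers $\xi_t$, and then construct $G$.

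*The answers.* Call time $t$ *fresh* if fewer than $K$ earlier fresh times $a$ satisfy $\|w_a-w_t\|\le\varepsilon$. At a fresh time, choose an unused coordinate $j_t$ with $|\langle e^*_{j_t},w_a\rangle|\le\eta$ for all $a\le t$. This is possible because elements of $\ell^q$ are null sequences. Answer
$$\xi_t=-e^*_{j_t}.$$
At any other time, choose a set $I_t$ of $K$ earlier fresh times whose queries lie within distance $\varepsilon$ of $w_t$, and answer
$$\xi_t=-K^{-1/q'}\sum_{a\in I_t}e^*_{j_a}.$$
All answers have norm one and nonpositive coordinates.

If $t$ is not fresh and $b=\min I_t$, then $|\langle\xi_t,w_b\rangle|\le K^{1/q}\eta=\varepsilon$. Therefore
$$|\langle\xi_t,w_t\rangle|\le2\varepsilon. \tag{3.12}$$
Moreover, a closed ball of radius $\varepsilon/2$ contains at most $K$ fresh queries, since the last of them is within distance $\varepsilon$ of all the others.

*The bifunction.* Let $x$ be the output. Choose one more unused coordinate $j_*$ with $|\langle e^*_{j_*},x\rangle|\le1/8$, and put
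$$p=\tfrac12e_{j_*}+3\eta\sum_{t\text{ fresh}}e_{j_t}.$$
Since $J/K\le(12\varepsilon)^{-q}$, we have $\|p\|\le\frac12+3\varepsilon(J/K)^{1/q}\le\frac34$. Also $\|x-p\|\ge\frac38$. The value $\langle\xi_t,p\rangle$ is $-3\eta$ at fresh times and $-3\varepsilon$ at other times. Together with (3.12), this gives
$$\langle\xi_t,p-w_t\rangle\le\begin{cases}-2\eta,&t\text{ fresh},\\-\varepsilon,&t\text{ not fresh}.\end{cases} \tag{3.13}$$
For $u\in C$ and $v\in\ell^q$, define
$$G(u,v)=\max\Big\{\|v-p\|-\|u-p\|,\ \max_{t\le J}\big(\langle\xi_t,v-w_t\rangle-2\|u-w_t\|\big)\Big\}. \tag{3.14}$$

The Lipschitz bounds, convexity in $v$ and the identity $G(u,u)=0$ follow directly from (3.14). We have $G(p,v)\ge0$ for all $v$, while (3.13) gives $G(u,p)<0$ for $u\ne p$. Hence $EP(G)=\{p\}$ and (B1) holds. Each of the finitely many terms in (3.14) is upper semicontinuous for the weak topology in $u$ and the norm topology in $v$, so (B3) holds.

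By (3.13), $p$ is not a query. Set $g(w_t)=\xi_t$ and $g(p)=0$. At any other $u\in C$, let $g(u)$ be the unit functional norming $u-p$. Then $G(u,v)\ge\langle g(u),v-u\rangle$ for all $u$ and $v$, which proves (ii) and (B2). On this instance the method receives the prescribed answers, and so it outputs $x$.

*The error.* Let $I$ be the set of fresh times with $\|w_t-x\|\le\varepsilon/2$, so that $|I|\le K$. Put
$$y=p+\varepsilon\sum_{t\in I}e_{j_t}.$$
Then $\|y-p\|\le\varepsilon K^{1/q}\le1/8$, so $y\in C$. Also $\langle\xi_t,y-p\rangle\le0$ for all $t$. We bound the terms of $G(x,y)$, using (3.13):

- The first term is at most $\frac18-\frac38\le-\varepsilon$.
- If $t$ is not fresh, then $\langle\xi_t,y-w_t\rangle\le-\varepsilon$.
- If $t\in I$, then $\langle\xi_t,y-w_t\rangle\le-2\eta-\varepsilon$.
- If $t$ is fresh and $t\notin I$, then $\langle\xi_t,y-w_t\rangle\le0$ and $2\|x-w_t\|>\varepsilon$.

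Thus $G(x,y)\le-\varepsilon$. □

**Remark 3.10.** These instances satisfy the hypotheses of Theorem 3.8 with $f=\|\cdot\|^q/q$, $x_0=0$, $L=R=2$ and $\varphi(x^*)\le1/q$. The two bounds therefore match up to a factor depending only on $q$. The instances satisfy (B1), but we do not claim that they are pseudomonotone. Whether full pseudomonotonicity, randomization or a stronger oracle permits a smaller exponent is not settled here.

## 4. Application to Variational Inequality Problems

For a set-valued operator $A:C\to2^{E^*}$, let $VI(C,A)$ be the set of $x\in C$ for which some $a\in Ax$ satisfies $\langle a,y-x\rangle\ge0$ for all $y\in C$. The operator is *pseudomonotone* if, whenever $\langle a,y-x\rangle\ge0$ for some $a\in Ax$, one has $\langle b,y-x\rangle\ge0$ for all $b\in Ay$. Because a normal map may be discontinuous, Theorem 3.5 applies with an arbitrary selection of $A$.

**Corollary 4.1.** *Let $f$ and $T_1,\dots,T_M$ be as in Theorem 3.5. Let $A_1,\dots,A_N$ be bounded on bounded sets, with nonempty, convex and weakly compact values, and put $G_i(x,y)=\max_{a\in A_ix}\langle a,y-x\rangle$. Suppose that for each $i$ one of the following holds:*

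(a) *$A_i$ is pseudomonotone, and $G_i(\cdot,y)$ is sequentially weakly upper semicontinuous for each $y\in C$;*

(b) *$A_i$ is monotone, and $G_i(\cdot,y)$ is upper semicontinuous on line segments in $C$ for each $y\in C$.*

*Choose any $a_i(x)\in A_ix$, and put $g_i(x)=a_i(x)/\|a_i(x)\|$, with $g_i(x)=0$ if $a_i(x)=0$. If $\Omega=\bigcap_iVI(C,A_i)\cap\bigcap_jF(T_j)$ is nonempty, then Algorithm 3.1 converges strongly to $proj^f_\Omega x_0$.*

*Proof.* We omit the index $i$. Since $Ax$ is convex and weakly compact, the minimax theorem [16] gives
$$\inf_{y\in C}\max_{a\in Ax}\langle a,y-x\rangle=\max_{a\in Ax}\inf_{y\in C}\langle a,y-x\rangle.$$
Hence $EP(G)=VI(C,A)$. Pseudomonotonicity gives (B1), and the inequality $G(x,y)\ge\langle a(x),y-x\rangle$ gives (B2).

Let $x\in C\setminus EP(G)$, and choose $v\in C$ with $G(x,v)<0$. Since $A$ is bounded on bounded sets, (B3) follows once we find $y\in C$ such that $\limsup G(w_n,y)<0$ whenever $w_n\rightharpoonup x$ in $C$. In case (a), take $y=v$. In case (b), take $y\in(x,v)$ with $G(y,v)<0$, and let $b\in Ay$. Then $\langle b,y-x\rangle<0$, and monotonicity gives
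$$G(w_n,y)\le\langle b,y-w_n\rangle\to\langle b,y-x\rangle<0.$$
Theorem 3.5 now applies. □

## 5. Examples

In this section, $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $N=1$. There is no fixed point constraint, or equivalently $T_1$ is the identity.

The first example shows that convexity cannot simply be weakened in [11, Theorem 3.6] while keeping the algorithm.

**Example 5.1.** Let $C$ be the closed unit disc of $\mathbb R^2$, let $S$ be the rotation through $\pi/2$, and put
$$G(x,y)=\langle Sx,y-x\rangle^3.$$
Then $G(x,y)+G(y,x)=0$, and $G(x,\cdot)$ is semistrictly quasiconvex. The left side of (1.2) is a mixed second difference of a polynomial, so it is $O(\|x-y\|\|y-z\|)$ on $C$. Hence (1.2) holds. Since $G(0,\cdot)=0$ and $G(x,-Sx)=-\|x\|^6$, we have $EP(G)=\{0\}$.

On $C\times C$ we have $|G(x,y)|\le2\|y-x\|^2$. Thus, for $\lambda<1/4$, the unique minimizer of $\lambda G(x,\cdot)+\frac12\|\cdot-x\|^2$ on $C$ is $x$. With $\lambda_0<1/4$, the algorithm of [11] therefore stays at its starting point, whatever that point is.

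A normal map is given by $g(x)=Sx/\|x\|$ and $g(0)=0$. The projected normal iteration $x\mapsto P_C(x-\lambda g(x))$ never decreases $\|x\|$, so it also fails from every $x_0\ne0$. By Theorem 3.5, Algorithm 3.1 converges to $0$ from every starting point.

The second example lies outside the quasiconvex class.

**Example 5.2.** Let $C=E$, let $S$ be a bounded skew-adjoint operator, and put
$$G(x,y)=\langle x+Sx,y-x\rangle+\tfrac12\|y-x\|^2\sin^2\|y-x\|.$$
Then $G(x,y)+G(y,x)\le0$, $G(0,y)\ge0$ and $G(x,0)\le-\frac12\|x\|^2$. Hence (B1) holds and $EP(G)=\{0\}$. For $x\ne0$, the normalized vector $x+Sx$ satisfies (B2). If $w_n\rightharpoonup x\ne0$ and $y_n\to0$, then
$$G(w_n,y_n)\le-\tfrac12\|w_n\|^2+o(1),$$
so (B3) holds with $y=0$. Theorem 3.5 therefore applies.

For $x\ne0$, the set $\{y:G(x,y)\le0\}$ meets the sphere about $x$ of radius $k\pi$ for every integer $k\geq1$. It misses the sphere of radius $(k+\frac12)\pi$ whenever this radius exceeds $2\|x+Sx\|$. It thus has infinitely many connected components.

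The last example shows that the support condition cannot be omitted.

**Example 5.3.** Let $C=[-2,2]$ and $G(x,y)=(y^2-1)^2-(x^2-1)^2$. Conditions (B1) and (B3) hold, and $EP(G)=\{-1,1\}$. Every convex set containing $EP(G)$ contains $x_0=1/2$. Hence any method that projects $x_0$ onto convex outer approximations of the solution set remains at this nonsolution.

## References

[1] H.H. Bauschke, P.L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, Proc. Amer. Math. Soc. 131 (2003) 3757–3766.

[2] M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, J. Optim. Theory Appl. 90 (1996) 31–43.

[3] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[4] D. Butnariu, A.N. Iusem, Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, Kluwer, Dordrecht, 2000.

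[5] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993) 538–543.

[6] A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, Proceedings of the 40th International Conference on Machine Learning, 2023.

[7] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[8] G.Z. Eskandani, M. Raeisi, T.M. Rassias, A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance, J. Fixed Point Theory Appl. 20 (2018) 132.

[9] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thesis, Université de Paris, 1968.

[10] A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, J. Optim. Theory Appl. 193 (2022) 443–461.

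[11] K. Jantakarn, A. Kaewcharoen, A Bregman hybrid extragradient method for solving pseudomonotone equilibrium and fixed point problems, J. Nonlinear Funct. Anal. 2022 (2022) 6.

[12] K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1–25.

[13] I.V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, Berlin, 2001.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] S. Reich, S. Sabach, A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces, J. Nonlinear Convex Anal. 10 (2009) 471–485.

[16] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[17] M.O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427.

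[18] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[19] L.H. Yen, L.D. Muu, A subgradient method for equilibrium problems involving quasiconvex bifunction, Oper. Res. Lett. 48 (2020) 579–583.

[20] L.H. Yen, L.D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, arXiv:2112.03483.

[21] J.X. Zhou, G. Chen, Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities, J. Math. Anal. Appl. 132 (1988) 213–225.
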